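# Exact Row Sparsity of Self-Dictionary Mixed-Norm Optimization: Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the self-dictionary $l_\infty/l_p$ criterion for factoring a noisy matrix whose columns are convex combinations of $N$ of its own columns. Fu and Ma showed that the unwanted rows of a global minimizer are small when the relative noise level is $O(1/(pN))$. We show that for $p<1$ these rows are exactly zero up to the much larger level $(pN)^{-1/(2-p)}$, and we give the optimal row norms in closed form. Up to the level $N^{-1/(2-p)}$, every local minimizer is global and iterative reweighting reaches one in finitely many steps. Both thresholds are asymptotically sharp, including their leading constants. We also remove the assumption that no data point nearly duplicates a basis vector: for $p\le 1/2$, thresholding a global minimizer selects one column per basis vector at noise levels of order $(pN)^{-1/2}$, with an error independent of $N$.**

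***Index Terms*—Exact support recovery, nonconvex optimization, self-dictionary sparse optimization, separable matrix factorization.**

## I. Introduction

Data in hyperspectral unmixing, topic modeling and video summarization are often described by the mixture model

$$\mathbf x_\ell=\mathbf A\mathbf s_\ell+\mathbf v_\ell,\qquad \mathbf s_\ell\in\Delta,\qquad \ell=1,\dots,L. \tag{1}$$

Here $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ is an unknown basis, $\Delta$ is the unit simplex of $\mathbb R^N$, and $\mathbf v_\ell$ is noise. We work under the pure pixel, or separability, assumption [2], [3].

**(A1)** There is an index set $\Lambda=\{\ell_1,\dots,\ell_N\}$ with $\mathbf s_{\ell_n}=\mathbf e_n$ for all $n$.

The *self-dictionary multiple measurement vector* (SD-MMV) approach [4]–[6] looks for $\Lambda$ as the row support of a matrix $\mathbf C$ with $\mathbf X\approx\mathbf X\mathbf C$, where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_L]$. Minimizing the number of nonzero rows gives the exact support under small noise [6], but is a combinatorial problem. Fu and Ma [1] analyzed the $l_\infty/l_p$ surrogate with $0<p\le1$. Their bounds concern global minimizers, deteriorate with $N$, and exclude duplicated basis vectors. They also leave the unwanted rows possibly nonzero.

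More is known in the convex case. Gillis and Luce [10] showed that the $l_\infty/l_1$ model is equivalent to a trace minimization model descending from Hottopixx [7]. Without near duplicates, thresholding the solution of that model finds $\Lambda$ at a noise level independent of $N$ [9, Th. 2]. With near duplicates, the guarantees in [8], [9], [11] use a clustering step. They require noise $O(1/N)$ and have error bounds linear in $N$. Other convex self-dictionary criteria are analyzed in [12], [13], and a nonconvex ratio-of-norms penalty is proposed in [14]. To our knowledge, [1] remains the best analysis of the $l_\infty/l_p$ criterion for $0<p<1$.

This letter determines how much noise that criterion tolerates while remaining *exactly* row sparse, for both global and local minimizers. It also shows that the criterion handles near duplicates without clustering, with a better dependence on $N$ than [8], [9], [11].

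## II. SD-MMV Sparse Optimization

Throughout, (A1) holds with $\Lambda=\{1,\dots,N\}$ and $2\le N<L$. We assume $\|\mathbf v_\ell\|\le\epsilon$ for all $\ell$, where $\|\cdot\|$ is the Euclidean norm. Write $t_\ell=t_\ell(\mathbf C)$ for the $l_\infty$ norm of the $\ell$th row of $\mathbf C$, and $\mathbf c_\ell$ for the $\ell$th column. For $\lambda>0$ with $\lambda\ge2\epsilon$, the problem of [1] is

$$\begin{aligned}\min_{\mathbf C\in\mathbb R^{L\times L}}\quad&F(\mathbf C)=\sum_{\ell=1}^L t_\ell(\mathbf C)^p\\ \text{s.t.}\quad&\|\mathbf x_\ell-\mathbf X\mathbf c_\ell\|\le\lambda,\quad \ell=1,\dots,L,\\&\mathbf C\ge\mathbf 0,\quad\mathbf 1^T\mathbf C=\mathbf 1^T.\end{aligned}\tag{2}$$

Let $\alpha_n$ be the distance from $\mathbf a_n$ to the convex hull of the other columns of $\mathbf A$. Define

$$\alpha=\min_n\alpha_n>0,\qquad d=\max_{n\in\Lambda,\ j\notin\Lambda}s_{n,j},\qquad c=\frac{\lambda+2\epsilon}{(1-d)\alpha}.$$

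For $d<1$, Theorem 1 of [1] bounds the row norms of a global minimizer from below by $1-c$ on $\Lambda$, and from above by

$$\big(N(1-(1-c)^p)\big)^{1/p}\tag{3}$$

outside $\Lambda$. Since $1-(1-c)^p\ge pc$, these bounds can separate the two groups only if $pNc<1$.

For $p<1$, Problem (2) is handled in [1] by iterative reweighting [17]. Starting from a feasible $\mathbf C^{(0)}$, one solves the convex problems

$$\mathbf C^{(k+1)}\in\arg\min_{\mathbf C}\sum_{\ell:\ t_\ell(\mathbf C^{(k)})>0}t_\ell(\mathbf C^{(k)})^{p-1}\,t_\ell(\mathbf C)\tag{4}$$

under the constraints of (2), with the zero rows of $\mathbf C^{(k)}$ kept at zero. One may always take $\mathbf C^{(0)}=\mathbf I$.

## III. Main Results

Suppose first that $d<1$ and $c<1$. Set

$$b=\frac{\lambda}{(1-d)\alpha-2\epsilon},\qquad\rho=\frac{\lambda}{\alpha-2\epsilon},\qquad\eta=\frac{2\epsilon}{\alpha-2\epsilon},$$

so that $\eta\le\rho\le b\le c$, and define

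$$\Gamma(z)=\frac{(1+\eta)^2\,b^{1-p}+N\eta\,z^{1-p}}{(1-b)^{1-p}}.$$

For $n\in\Lambda$, let $\beta_n\ge\alpha-2\epsilon$ be the distance from $\mathbf x_n$ to the convex hull of $\{\mathbf x_m:m\in\Lambda\setminus\{n\}\}$. Define $\mathbf t^\star$ by

$$t^\star_n=1-\lambda/\beta_n\quad(n\in\Lambda),\qquad t_j^\star=0\quad(j\notin\Lambda).$$

**Theorem 1:** *Assume $d<1$ and $c<1$.*

*(a) For $0<p\le1$, every local minimizer of (2) satisfies $t_n\ge1-b$ for $n\in\Lambda$ and $t_j\le b$ for $j\notin\Lambda$.*

*Assume further that $0<p<1$ and $\rho\le1/2$.*

*(b) If $p\,\Gamma(\rho)<1$, the global minimizers of (2) are exactly the feasible matrices whose row norms are $\mathbf t^\star$. In particular, their row support is $\Lambda$.*

*(c) If $\Gamma(\rho)<1$, every local minimizer is global, and (4) reaches a global minimizer in finitely many steps from any feasible starting point. If $\Gamma(b)<1$, two steps suffice.*

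Part (b) replaces the bound (3) by zero. A convenient sufficient condition for it is

$$p\le\tfrac12,\qquad c\le\tfrac14,\qquad pN(\lambda/\alpha)^{2-p}\le\tfrac14 .$$

Indeed, these give $\eta\le1/7$ and $\rho\le8\lambda/(7\alpha)$, whence $p\Gamma(\rho)\le(8/7)^2\big(1/(2\sqrt3)+1/3\big)<1$. Thus, with $\lambda=2\epsilon$, the admissible relative noise is of order $\min\{1-d,\,(pN)^{-1/(2-p)}\}$. In [1] it is at most of order $(1-d)/(pN)$, for a weaker conclusion.

Part (a) extends the $N$-free guarantee of [9, Th. 2] to all $p$ and all local minimizers. With $\lambda=2\epsilon$, thresholding at $1/2$ finds $\Lambda$ whenever $\epsilon<(1-d)\alpha/6$. The corresponding denominator in [9] is $20$, for an $l_1$ model with conic combinations.

The next result shows that the conditions in (b) and (c) cannot be substantially relaxed. Since (2) is invariant under a common scaling of $\mathbf X$ and $\lambda$, we normalize to $\alpha\ge1$.

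**Theorem 2:** *Let $N\ge7$, $0<p<1$, $0<2\epsilon\le\lambda$ and $\lambda+\epsilon\le1/4$. Put*

$$N_0=N-\lceil\sqrt{2N}\,\rceil-2,\qquad G=2N_0\,\epsilon\Big(\frac{\lambda}{1-2\epsilon}\Big)^{1-p}.$$

*If $pG>1$, there is an instance of (1), with $\mathbf A$ of full column rank, $\alpha\ge1$ and $d=1/2$, on which every global minimizer of (2) has a nonzero row outside $\Lambda$. If $G>1$, there is such an instance on which some local minimizer has a nonzero row outside $\Lambda$.*

**Corollary 1:** *Fix $p\in(0,1)$ and $d_0\in[1/2,1)$, and take $\lambda=2\epsilon$. Let $\epsilon_{\rm glob}(N)$ be the supremum of all $\epsilon_0$ such that, for $0<\epsilon\le\epsilon_0$, every global minimizer has row support $\Lambda$ on every instance with $\alpha\ge1$ and $d\le d_0$. Define $\epsilon_{\rm loc}(N)$ in the same way for local minimizers. Then, as $N\to\infty$,*

$$\epsilon_{\rm glob}(N)=\frac{1+o(1)}{2\,(pN)^{1/(2-p)}},\qquad\epsilon_{\rm loc}(N)=\frac{1+o(1)}{2\,N^{1/(2-p)}}.$$

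These results describe the mixed-norm criterion rather than the limits of identifiability. If $4\epsilon<(1-d)\alpha$, one can also find $\Lambda$ by testing each column against the convex hull of the others, in the spirit of [3].

Our last theorem makes no assumption on $d$, so any number of duplicates and near duplicates is allowed. Let $D=\max_{m,n}\|\mathbf a_m-\mathbf a_n\|$ and $\kappa=D/\alpha\ge1$.

**Theorem 3:** *Let $0<p\le1/2$, $\lambda\ge20\kappa\epsilon$ and $\delta=(\lambda+2\epsilon)/\alpha$. Assume $\delta\le1/8$ and $pN\delta^2\le1/80$. Then every global minimizer of (2) has exactly $N$ rows with $t_\ell\ge1/2$. Their indices can be ordered as $i_1,\dots,i_N$ so that*

$$\|\mathbf x_{i_n}-\mathbf a_n\|\le2\delta D+\epsilon\quad\text{for all }n,\qquad\sum_{j\notin\{i_1,\dots,i_N\}}t_j^p\le56\,pN\delta^2 .$$

The last bound is quadratic in $\delta$, whereas the $p$th power of (3) is at least $pN\delta/(1-d)$. With $\lambda=20\kappa\epsilon$, the hypotheses hold if

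$$\epsilon\le\frac{\alpha}{200\,\kappa\max\{1,\sqrt{pN}\}},$$

and the error is at most $45\kappa^2\epsilon$. For bounded $\kappa$, this improves the noise tolerance of [8], [9], [11] from order $1/N$ to at least order $1/\sqrt N$, and it removes the factor $N$ from the error. Unlike those results, Theorem 3 does not supply a polynomial-time algorithm. For well-conditioned $\mathbf A$ of full column rank, guarantees without a margin are also available for the row-counting criterion and for greedy methods [6], [15].

## IV. Proof of the Theorems

We use two elementary facts. First, (1) gives

$$\|\mathbf x_\ell-\mathbf X_\Lambda\mathbf s_\ell\|\le2\epsilon\quad\text{for all }\ell,\tag{5}$$

where $\mathbf X_\Lambda$ consists of the columns indexed by $\Lambda$. Hence $\bar{\mathbf s}_\ell=[\mathbf s_\ell^T,\mathbf 0^T]^T$ is a feasible $\ell$th column in (2). Second, if $\mathbf y$ is at distance $\beta>0$ from the convex hull of a finite set $Z$, then some unit vector $\mathbf u$ satisfies $\mathbf u^T(\mathbf y-\mathbf z)\ge\beta$ for all $\mathbf z\in Z$. We call $\mathbf u$ a separating vector.

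Steps 1 and 2 below refine the diagonal estimate and the column exchange argument of [1], [9]. That $l_p$ penalties exclude small nonzero entries is known in sparse regression [16], as is two-step termination of reweighting [18].

### A. Proof of Theorem 1

*Step 1) Bounds for feasible points.* Let $\mathbf C$ be feasible and $n\in\Lambda$. Let $\mathbf u$ separate $\mathbf a_n$ from the other columns of $\mathbf A$. For $\ell\ne n$,

$$\mathbf u^T(\mathbf x_n-\mathbf x_\ell)\ge\alpha(1-s_{n,\ell})-2\epsilon\ge(1-d)\alpha-2\epsilon>0 .$$

Since $\mathbf x_n-\mathbf X\mathbf c_n=\sum_{\ell\ne n}c_{\ell,n}(\mathbf x_n-\mathbf x_\ell)$, we obtain

$$\sum_{\ell\ne n}c_{\ell,n}\big(\alpha(1-s_{n,\ell})-2\epsilon\big)\le\lambda .$$

Bounding all coefficients from below, or keeping only one term, gives respectively

$$\sum_{\ell\neq n}c_{\ell,n}\le b,\qquad c_{j,n}\le\rho+(1+\eta)s_{n,j}c_{j,n}\quad(j\notin\Lambda).\tag{6}$$

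In particular, $t_n\ge c_{n,n}\ge1-b$.

*Step 2) Proof of (a).* Suppose that $t_j>b$ for some $j\notin\Lambda$. Consider the columns $\mathbf c_k$ that have an entry larger than $b$ in a row outside $\Lambda$. In each of them, $c_{n,k}<1-b\le t_n$ for all $n\in\Lambda$.

Replace each such column by $(1-\theta)\mathbf c_k+\theta\bar{\mathbf s}_k$, which preserves feasibility. For small $\theta>0$, no row norm increases, and the norm of row $j$ becomes at most $\max\{(1-\theta)t_j,b\}<t_j$. So $\mathbf C$ is not a local minimizer, which proves (a). The same exchange shows that every solution of a subproblem (4) has $t_j\le b$ for all $j\notin\Lambda$.

*Step 3) A feasible matrix with row norms $\mathbf t^\star$.* For $n\in\Lambda$, let $\boldsymbol\pi_n\in\mathbb R^L$ be a probability vector supported on $\Lambda\setminus\{n\}$ with $\|\mathbf x_n-\mathbf X\boldsymbol\pi_n\|=\beta_n$. Define

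$$\mathbf c_n^\star=(1-\lambda/\beta_n)\mathbf e_n+(\lambda/\beta_n)\boldsymbol\pi_n\quad(n\in\Lambda),\qquad\mathbf c_j^\star=\bar{\mathbf s}_j\quad(j\notin\Lambda).$$

Since $\lambda/\beta_n\le\rho\le1/2$, the matrix $\mathbf C^\star$ is feasible. Also, $c<1$ implies $\lambda<(1-d)(\alpha-2\epsilon)$, that is, $d<1-\rho$. Every off-diagonal entry of $\mathbf C^\star$ is therefore at most $\max\{\rho,d\}\le1-\rho\le\min_{n\in\Lambda}t_n^\star$. Hence its row norms are $\mathbf t^\star$.

*Step 4) What the unwanted rows can save.* Let $\mathbf C$ be feasible, and let $\mathbf w$ separate $\mathbf x_n$ from $\{\mathbf x_m:m\in\Lambda\setminus\{n\}\}$. By (5), $\mathbf w^T(\mathbf x_n-\mathbf x_j)\ge\beta_n(1-s_{n,j})-2\epsilon$ for $j\notin\Lambda$. Thus

$$\lambda\ge\beta_n(1-c_{n,n})-\sum_{j\notin\Lambda}c_{j,n}(\beta_ns_{n,j}+2\epsilon),$$

and so

$$t_n^\star-t_n\le\sum_{j\notin\Lambda}(s_{n,j}+\eta)\,c_{j,n}.\tag{7}$$

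Fix $j\notin\Lambda$ and put $\tau_j=\min\{t_j,b\}$. By (6), for $n\in\Lambda$,

$$c_{j,n}\le\tau_j,\qquad c_{j,n}\le\min\{t_j,\rho\}+(1+\eta)s_{n,j}\tau_j .$$

Using $\sum_ns_{n,j}=1$, we get

$$\sum_{n\in\Lambda}(s_{n,j}+\eta)c_{j,n}\le(1+\eta)^2\tau_j+N\eta\min\{t_j,\rho\}.$$

Consequently, for any weights $0<w_n\le(1-b)^{p-1}$,

$$\sum_{n\in\Lambda}w_n(t_n^\star-t_n)\le(1-b)^{p-1}\sum_{j\notin\Lambda}\Big[(1+\eta)^2\min\{t_j,b\}+N\eta\min\{t_j,\rho\}\Big].\tag{8}$$

Let $Q(\mathbf C)=\sum_{j\notin\Lambda}t_j^p$. Taking $w_n=t_n^{p-1}$ and using $\min\{t,z\}\le z^{1-p}t^p$ yields

$$\sum_{n\in\Lambda}t_n^{p-1}(t_n^\star-t_n)\le\Gamma(\rho)\,Q(\mathbf C).\tag{9}$$

Note also from (7) that $Q(\mathbf C)=0$ implies $\mathbf t\ge\mathbf t^\star$.

*Step 5) Proof of (b).* By concavity, $(t_n^\star)^p\le t_n^p+p\,t_n^{p-1}(t_n^\star-t_n)$ for $n\in\Lambda$. Summing and applying (9), we find that every feasible $\mathbf C$ satisfies

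$$F(\mathbf C)-F(\mathbf C^\star)\ge\big(1-p\Gamma(\rho)\big)Q(\mathbf C).$$

So $\mathbf C^\star$ is optimal, and every optimal $\mathbf C$ has $Q(\mathbf C)=0$. Then $\mathbf t\ge\mathbf t^\star$, and equality of the objective values forces $\mathbf t=\mathbf t^\star$.

*Step 6) Local minimizers.* Let $\mathbf C$ be a local minimizer. Since row norms are convex,

$$F\big((1-\theta)\mathbf C+\theta\mathbf C^\star\big)\le\sum_\ell\big((1-\theta)t_\ell+\theta t^\star_\ell\big)^p,$$

with equality at $\theta=0$. The right derivative of the right-hand side at $0$ must therefore be nonnegative. By (9), it satisfies

$$p\Big[\sum_{n\in\Lambda}t_n^{p-1}(t_n^\star-t_n)-Q(\mathbf C)\Big]\le-p\big(1-\Gamma(\rho)\big)Q(\mathbf C).\tag{10}$$

Hence $Q(\mathbf C)=0$ and $\mathbf t\ge\mathbf t^\star$. The derivative would then be negative unless $\mathbf t=\mathbf t^\star$. By (b), $\mathbf C$ is a global minimizer.

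*Step 7) Reweighting.* The rows in $\Lambda$ never vanish, so $\mathbf C^\star$ is admissible in every subproblem (4). Let $z\in\{\rho,b\}$ satisfy $\Gamma(z)<1$, and suppose that $t_j(\mathbf C^{(k)})\le z$ for all $j\notin\Lambda$. Write $\mathbf t$ for the row norms of $\mathbf C^{(k+1)}$ and $w_n=t_n(\mathbf C^{(k)})^{p-1}$. Comparing $\mathbf C^{(k+1)}$ with $\mathbf C^\star$ in (4), and then using (8) and $z\le b$, gives

$$z^{p-1}\sum_{j\notin\Lambda}t_j\le\sum_{n\in\Lambda}w_n(t_n^\star-t_n)\le z^{p-1}\,\Gamma(z)\sum_{j\notin\Lambda}t_j .$$

Thus $t_j=0$ outside $\Lambda$. It follows that $\mathbf t\ge\mathbf t^\star$, and optimality in (4) gives $\mathbf t=\mathbf t^\star$.

For $z=b$, the supposition holds at $k=1$ by Step 2, so two steps suffice. For $z=\rho$, concavity, optimality in (4), and the inequality (10), which is valid at every feasible point, give

$$F(\mathbf C^{(k+1)})\le F(\mathbf C^{(k)})-p\big(1-\Gamma(\rho)\big)Q(\mathbf C^{(k)}).$$

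Hence $Q(\mathbf C^{(k)})\to0$. The supposition holds as soon as $Q(\mathbf C^{(k)})\le\rho^p$. ∎

### B. Proof of Theorem 2 and Corollary 1

We construct a single mixed point whose noise lets almost all pure columns lower their diagonal entries at once. In this subsection, $\rho=\lambda/(1-2\epsilon)\le1/2$.

*Step 1) The instance.* Let $K=\lceil\sqrt{2N}\rceil$. Since $\binom K2\ge N_0\ge1$, we can fix $N_0$ distinct pairs $P\subset\{1,\dots,K\}$. Take orthonormal vectors $\mathbf g_0,\dots,\mathbf g_K,\mathbf f,\mathbf h_1,\dots,\mathbf h_N$ and a parameter $R\ge4$. Put

$$\mathbf y_i=R\mathbf g_i-\mathbf g_0,\qquad\mathbf w_P=\frac{R\mathbf g_0+\mathbf g_i+\mathbf g_k}{\sqrt{R^2+2}}\quad\text{for }P=\{i,k\}.$$

Consider the following $N$ points:

- the $N_0$ points $2(\mathbf y_i+\mathbf y_k)+\mathbf w_P$, indexed by the chosen pairs $P=\{i,k\}$;
- the $K$ points $R\mathbf y_i$;
- the two points $\pm\mathbf f$.

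Let $\mathbf a_n$ be the $n$th point plus $\mathbf h_n/R$, so that $\mathbf A$ has full column rank. Take $L=N+1$, and let $\mathbf s_L$ put weight $1/2$ on each of the last two points. Then $d=1/2$. Set $\mathbf v_n=-\epsilon\mathbf g_0$ for $n\in\Lambda$ and $\mathbf v_L=\epsilon\mathbf g_0$.

We have $\mathbf w_P^T\mathbf y_l=0$ for $l\in P$ and $\mathbf w_P^T\mathbf y_l\le-1/2$ otherwise. Hence

$$\mathbf w_P^T\mathbf a_P=1,\qquad\mathbf w_P^T\mathbf a_m\le0\quad(m\ne P).\tag{11}$$

The direction $\mathbf g_i$ separates the column built from $R\mathbf y_i$ from all others by at least $R^2-2R-1\ge1$. The directions $\pm\mathbf f$ separate the last two columns by at least $1$. Thus $\alpha\ge1$. It follows that $c<1$ and $b\le1/2$, so (6) applies.

A common translation of the data does not affect (2). We may therefore take $\mathbf x_n=\mathbf a_n$ for $n\in\Lambda$ and $\mathbf x_L=2\epsilon\mathbf g_0+(\mathbf h_{N-1}+\mathbf h_N)/(2R)$.

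*Step 2) Using row $L$ lowers the objective.* Fix $\tau\in[0,\rho)$, and let $\mathbf C$ be feasible with $t_L=\tau$. By (11) and $\mathbf w_P^T\mathbf x_L\le2\epsilon$, the constraint on column $P$ gives $\lambda\ge1-c_{P,P}-2\epsilon c_{L,P}$. Hence

$$t_P\ge1-\lambda-2\epsilon\tau .$$

For $P=\{i,k\}$, let $\mathbf z_P$ put weight $1-4/R$ on index $L$, and weight $2/R$ on each of the columns built from $R\mathbf y_i$ and $R\mathbf y_k$. As $R\to\infty$,

$$\mathbf x_P-\mathbf X\mathbf z_P=\mathbf w_P-2\epsilon\mathbf g_0+O(1/R)\longrightarrow(1-2\epsilon)\mathbf g_0 .$$

Define $r=\lambda/\max\{1-2\epsilon,\ \max_P\|\mathbf x_P-\mathbf X\mathbf z_P\|\}$. Then $r\le\rho$ and $r\to\rho$.

Form $\mathbf C'$ from $\mathbf C$ by replacing each column $P$ with $(1-r)\mathbf e_P+r\mathbf z_P$, and column $L$ with $\bar{\mathbf s}_L$. This matrix is feasible. By (6), its off-diagonal entries are at most $1/2$, and its diagonal entries on $\Lambda$ are at least $1/2$. So its rows $P$ have norm $1-r$, its other rows in $\Lambda$ have no larger norm than in $\mathbf C$, and

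$$(1-4/R)\,r\le t_L(\mathbf C')\le\rho .$$

Therefore

$$F(\mathbf C')-F(\mathbf C)\le\rho^p-\tau^p-N_0\big[(1-\lambda-2\epsilon\tau)^p-(1-r)^p\big].\tag{12}$$

The right-hand side does not depend on $\mathbf C$. Since $\rho=\lambda+2\epsilon\rho$ and the derivative of $x^p$ is at least $p$ on $(0,1]$, its limit as $R\to\infty$ is at most

$$\rho^p-\tau^p-2pN_0\epsilon(\rho-\tau).\tag{13}$$

*Step 3) Choice of $\tau$.* If $pG>1$, take $\tau=0$. Then (13) equals $\rho^p(1-pG)<0$. For large $R$, no feasible matrix with $t_L=0$ is optimal.

If $G>1$, choose $\tau\in(0,\rho)$ with $2N_0\epsilon\tau^{1-p}>1$. Since $\rho^p-\tau^p\le p\tau^{p-1}(\rho-\tau)$, (13) is again negative. Take $R$ so large that the right-hand side of (12) is negative and $(1-4/R)r>\tau$. Minimize $F$ over the feasible matrices with $t_L\ge\tau$, which form a compact set containing $\mathbf I$. By Step 2, a minimizer has $t_L>\tau$. It is therefore a local minimizer of (2). This proves Theorem 2.

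For Corollary 1, $\Gamma(\rho)$ with $\lambda=2\epsilon$ increases with $\epsilon$ and $d$, and decreases with $\alpha$. It thus suffices to evaluate it at $\alpha=1$ and $d=d_0$. If $2\epsilon=xN^{-1/(2-p)}$ with $x>0$ fixed, both $\Gamma(\rho)$ and $G$ tend to $x^{2-p}$. Theorems 1 and 2 then give matching lower and upper bounds. ∎

### C. Proof of Theorem 3

Let $\mathbf C$ be a global minimizer. We compare it with a feasible matrix that has only $N$ nonzero rows.

*Step 1) Anchors.* For $n\in\Lambda$, feasibility gives $\|\mathbf a_n-\sum_\ell c_{\ell,n}\mathbf A\mathbf s_\ell\|\le\lambda+2\epsilon$. Taking the inner product with a vector separating $\mathbf a_n$ from the other columns of $\mathbf A$, we get

$$\sum_\ell c_{\ell,n}(1-s_{n,\ell})\le\frac{\lambda+2\epsilon}{\alpha_n}\le\delta .\tag{14}$$

Call $n$ *anchored* if some index $i$ has $s_{n,i}\ge1-2\delta$ and $t_i\ge1/2$. In that case fix one such index $i_n$. These indices are distinct, because $1-2\delta>1/2$. Let $I$ be their set, and put

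$$m_n=\sum_{j\notin I}s_{n,j}t_j,\qquad Q_n=\sum_{j\notin I}s_{n,j}t_j^p\ge m_n,\qquad Q=\sum_{n\in\Lambda}Q_n=\sum_{j\notin I}t_j^p .$$

Every $i\in I$ other than $i_n$ has $s_{n,i}\le2\delta$. So for every column $k$,

$$\sum_{\ell\ne i_n}c_{\ell,k}(1-s_{n,\ell})\ge(1-2\delta)\Big(1-c_{i_n,k}-\sum_{j\notin I}s_{n,j}c_{j,k}\Big).\tag{15}$$

If $n$ is not anchored, (15) holds with the sum on the left taken over all $\ell$ and with $c_{i_n,k}$ read as $0$.

Suppose that $n$ is not anchored. Then all entries of $\mathbf c_n$ are below $1/2$, since by (14) an entry of at least $1/2$ would anchor $n$. Hence $t_j^p\ge c_{j,n}^p\ge\sqrt2\,c_{j,n}$. By (14) and (15), $\sum_{j\notin I}s_{n,j}c_{j,n}\ge1-\delta/(1-2\delta)\ge5/6$. Therefore

$$Q_n\ge5\sqrt2/6>7/6\qquad(n\text{ not anchored}).\tag{16}$$

If $n$ is anchored, put $y_n=1-t_{i_n}-m_n$. Then (14) and (15) give

$$(1-2\delta)y_n\le\delta,\qquad\text{and hence}\qquad3\delta y_n\le4\delta^2.\tag{17}$$

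*Step 2) The competing dictionary.* Let $\theta=8\epsilon/\alpha$, and note that $\theta\le\delta$. Set $j_n=i_n$ if $n$ is anchored and $s_{n,i_n}\ge1-\theta$. Otherwise set $j_n=n$. The $j_n$ are distinct, and $\|\mathbf A\mathbf s_{j_n}-\mathbf a_n\|\le\theta D=8\kappa\epsilon$. With $\mathbf X_J=[\mathbf x_{j_1},\dots,\mathbf x_{j_N}]$, we obtain

$$\|\mathbf x_\ell-\mathbf X_J\mathbf s_\ell\|\le2\epsilon+8\kappa\epsilon\le\lambda/2\quad\text{for all }\ell.\tag{18}$$

Define $T_n=1$ if $n$ is not anchored, and otherwise

$$T_n=\min\{1,\ t_{i_n}+(1+\delta)m_n+4\delta^2\}.$$

All $T_n$ are at least $1/2$. We claim that every $\mathbf x_k$ is within $\lambda$ of $\mathbf X_J\mathbf g$ for some $\mathbf g\in\Delta$ with $\mathbf g\le\mathbf T$.

If $\mathbf s_k\le\mathbf T$, take $\mathbf g=\mathbf s_k$. Otherwise $s_{n,k}>T_n$ for some $n$. This $n$ is anchored, and

$$0<1-T_n=y_n-\delta m_n-4\delta^2 .$$

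It suffices to find $\mathbf g\in\Delta$ with residual at most $\lambda$ and $g_n\le T_n$. Indeed, the segment from $\mathbf g$ to $\mathbf s_k$ then contains a point whose $n$th entry equals $T_n$. Its residual is at most $\lambda$ by convexity, and its other entries are at most $1/2$. We treat two cases.

*Step 3) The case $s_{n,i_n}\ge1-\theta$.* Here $j_n=i_n$. Put $\omega=1-c_{i_n,k}$ and

$$\mathbf h=c_{i_n,k}\,\mathbf e_n+\sum_{\ell\ne i_n}c_{\ell,k}\,\mathbf s_\ell,\qquad\mathbf g=\frac{\mathbf h+\omega\mathbf s_k}{1+\omega}.$$

By (18), $\|\mathbf x_k-\mathbf X_J\mathbf h\|\le\lambda+\omega\lambda/2$. Using (18) again, $\|\mathbf x_k-\mathbf X_J\mathbf g\|\le\lambda$.

By (15), $1-h_n\ge(1-2\delta)(\omega-m_n)$. The ratio $(\omega-m_n)/(1+\omega)$ increases with $\omega$, and $\omega\ge1-t_{i_n}=y_n+m_n$. Hence, by (17),

$$\begin{aligned}1-g_n&\ge\frac{(1-2\delta)y_n}{1+y_n+m_n}\ge(1-2\delta)y_n(1-y_n-m_n)\\&\ge y_n-2\delta y_n-\delta(y_n+m_n)\ge1-T_n .\end{aligned}$$

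*Step 4) The case $s_{n,i_n}<1-\theta$.* Here $j_n=n$. Equations (14) and (15) give

$$\frac{\lambda+2\epsilon}{\alpha_n}\ge\theta\,c_{i_n,n}+(1-2\delta)(1-c_{i_n,n}-m_n)\ge\frac\theta2+(1-2\delta)y_n .$$

The last inequality holds because the middle expression decreases in $c_{i_n,n}$, while $c_{i_n,n}\le t_{i_n}$ and $t_{i_n}\ge1/2$. Since $\alpha_n\theta/2\ge4\epsilon$, we obtain

$$(1-2\delta)\,y_n\alpha_n\le\lambda-2\epsilon.\tag{19}$$

Choose $\boldsymbol\pi\in\Delta$ with $\pi_n=0$ and $\|\mathbf a_n-\mathbf A\boldsymbol\pi\|=\alpha_n$. Set

$$\mathbf g=\mathbf s_k+(s_{n,k}-T_n)(\boldsymbol\pi-\mathbf e_n).$$

Then $\mathbf g\in\Delta$ and $g_n=T_n$. The noiseless part of $\mathbf X_J$ agrees with $\mathbf A$ in column $n$. In every other column it differs by at most $\theta D\le\lambda\le\delta\alpha_n$. Therefore

$$\|\mathbf x_k-\mathbf X_J\mathbf g\|\le2\epsilon+(1-T_n)(1+\delta)\alpha_n .$$

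By (17), $1-T_n\le(1-3\delta)y_n$. Since $(1-3\delta)(1+\delta)\le1-2\delta$, (19) shows that the residual is at most $\lambda$. The claim is proved.

*Step 5) Comparison.* The claim provides a feasible matrix with objective value at most $\sum_nT_n^p$. If $n$ is not anchored, (16) gives $T_n^p=1\le\frac67Q_n$. If $n$ is anchored, we use concavity, $t_{i_n}\ge1/2$ and $p2^{1-p}\le1/\sqrt2$ to get

$$T_n^p\le t_{i_n}^p+p2^{1-p}\big(\tfrac98Q_n+4\delta^2\big)\le t_{i_n}^p+\tfrac67Q_n+8p\delta^2 .$$

Since $F(\mathbf C)=\sum_{i\in I}t_i^p+Q$ is minimal, $Q\le\frac67Q+8pN\delta^2$. That is,

$$Q\le56\,pN\delta^2\le0.7<2^{-p}.$$

By (16), every $n$ is anchored, and the same bound shows that $t_j<1/2$ for all $j\notin I$. Finally, $s_{n,i_n}\ge1-2\delta$ gives $\|\mathbf x_{i_n}-\mathbf a_n\|\le2\delta D+\epsilon$. ∎

## V. Numerical Results

The table evaluates the bounds for $p=d=1/2$, $\alpha=1$ and $\lambda=2\epsilon$. Its entries are values of $\epsilon$ computed from the formulas, not from simulations. The first row is the approximate level at which (3) reaches $1-c$, namely $(2N+1)/(8(N+1)^2)$.

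| | $N=10^2$ | $N=10^3$ | $N=10^4$ |
|---|---|---|---|
| Row norms separated below this level, by [1] | 0.0025 | 0.00025 | 0.000025 |
| Row norms separated below this level, by Theorem 1(a) | 1/12 | 1/12 | 1/12 |
| Exact support guaranteed, by Theorem 1(b) | 0.028 | 0.0072 | 0.00165 |
| Exact support can fail, by Theorem 2 | 0.041 | 0.0082 | 0.00173 |

At $N=100$, exact support is guaranteed at about eleven times the noise for which [1] guarantees separation. The last two rows approach each other in ratio, as Corollary 1 predicts.

## VI. Conclusion

The nonconvex $l_\infty/l_p$ self-dictionary criterion returns exactly the pure columns up to a relative noise level of order $(pN)^{-1/(2-p)}$. It has no spurious local minimizers up to order $N^{-1/(2-p)}$. Both levels were determined with their leading constants. With near duplicates, the criterion selects one column per basis vector up to order $(pN)^{-1/2}$. We do not know whether this last rate is optimal, or whether reweighting attains it.
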